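# Coded and Uncoded Sensing over Orthogonal Channels: A Short Proof of the Distortion Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Dong's analysis of a sensing system in which $K$ nodes observe a Gaussian source in independent Gaussian noises and report over orthogonal Gaussian channels, with one channel use per sample. As in that work, a coded node is modeled by the Gaussian rate-distortion test channel, and the fusion center uses real weights that sum to one. We give a short, self-contained proof of the distortion formula for arbitrary positive signal-to-noise ratios and any mixture of coded and uncoded nodes. A coded recovery is distributed as a scaled uncoded reception, so one use of the Cauchy–Schwarz inequality identifies the inverse distortion with the minimum of a quadratic in a single variable. Expanding this quadratic at $0$ gives the distortion formula. Expanding it at $1$ gives the exact condition for coding to outperform uncoded forwarding. No covariance matrix is computed or inverted.

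**Index Terms:** Distributed sensing, estimation distortion, test channel, uncoded transmission.

## I. Introduction

In distributed sensing, several nodes measure one phenomenon and a fusion center combines their reports. A basic design question is whether a node should compress and encode its measurements or simply amplify them.

For one Gaussian source and one Gaussian channel of matched bandwidth, both methods are optimal [2], [3]. In networks they can differ. Uncoded transmission is optimal for a symmetric Gaussian sensor network with coherent multiple access [4], whereas optimal separate coding is superior over orthogonal channels [5].

Dong [1] studied orthogonal channels when each node compresses its own observation and the fusion weights sum to one. The main theorem of [1] is a closed form for the distortion of a coded system with arbitrary signal-to-noise ratios (SNRs). From it, [1] derives conditions under which coding is preferable. In this paper, we reprove these results in the same model, for the following schemes:

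- the *coded scheme*, in which every node uses ideal source and channel codes;
- the *uncoded scheme*, in which every node amplifies and forwards;
- *hybrid coding*, in which an arbitrary subset of the nodes is coded.

### A. Main Contributions

All statements refer to the model of Section II.

1) *One proof for all schemes:* Lemma 1 and Theorem 1 prove the main theorem [1, Theorem 1]. The same lines give the hybrid formula [1, Theorem 5] and the uncoded formula that [1] takes from [6].

2) *Comparison by a shift of variable:* Theorem 2 obtains the heterogeneous criterion [1, Theorem 4] as a necessary and sufficient condition, valid for every hybrid policy. The homogeneous results [1, Theorems 2 and 3] follow directly.

We do not revisit the greedy algorithms or the fading results of [1].

### B. Related Works

The only earlier proof that we know is the one in [1]. It relates conditional independence to zeros of a precision matrix. It then solves two three-dimensional systems and one $(K+1)$-dimensional system to find the noise covariance, which it inverts by the Sherman–Morrison formula. Hybrid coding requires a further block inversion, and each comparison requires its own subtraction of closed forms. Below, Lemma 1 replaces the covariance calculation, one inequality replaces the inversions, and the substitution $s=1+t$ replaces the subtractions.

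The tools are classical. Lemma 1 is the forward form of the Gaussian test channel. That uncoded transmission realizes this channel is the observation behind Goblick's result [2] and the matching conditions of [3]. Kipnis, Rini, and Goldsmith [7] studied estimation from separately compressed Gaussian observations and evaluated the distortion of the unconstrained optimal estimator. The minimization in Theorem 1 has the form of the minimum-variance portfolio problem with one factor, whose threshold-type optimal weights are known [8], [9]. Our Cauchy–Schwarz step is an elementary form of convex duality for that problem. What we add is the combination of these tools, and the observation that one quadratic yields both the formula and the comparison.

### C. Organizations

Section II states the model. Section III proves the distortion formula, and Section IV compares the schemes. Section V gives two numerical examples, and Section VI concludes. The Appendix treats nonnegative weights and is not needed for the theorems.

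*Notations:* The node set is $\mathcal K=\{1,\dots,K\}$, and sums with no stated range run over $\mathcal K$. We write $\beta_k$ and $\gamma_k$ for the observation SNR and the channel SNR, which are $\gamma_{\mathrm{ob}k}$ and $\gamma_{\mathrm{ch}k}$ in [1]. Throughout, $K\ge1$ and $0<\beta_k,\gamma_k<\infty$.

## II. System Model

### A. Source Model and Channel Model

The source is zero-mean Gaussian with variance $\sigma_\theta^2$. We measure all signals in units of $\sigma_\theta$, so that $\theta\sim\mathcal N(0,1)$, and restore the factor $\sigma_\theta^2$ in the distortion. Node $k$ observes
$$
y_k=\theta+n_k,\qquad n_k\sim\mathcal N(0,1/\beta_k),
$$
which has variance $v_k=1+1/\beta_k$. The node has its own Gaussian channel of SNR $\gamma_k$ and uses it once per sample. The source and all observation and channel noises are mutually independent.

### B. Coding Model

Let $\mathcal S\subseteq\mathcal K$ be the set of coded nodes, and let $x_k$ be the signal that the fusion center obtains from node $k$.

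*Uncoded nodes.* If node $k$ amplifies $y_k$ to full power and the receiver undoes the gain, the result is
$$
z_k=y_k+m_k,\qquad m_k\sim\mathcal N(0,v_k/\gamma_k),
$$
in which $m_k$ is the rescaled channel noise. We define $z_k$ for every node, and $x_k=z_k$ for $k\notin\mathcal S$. The errors $z_k-\theta=n_k+m_k$ are independent of each other and of $\theta$, with variances
$$
d_k=\frac1{\beta_k}+\frac{v_k}{\gamma_k}=\frac{1+\gamma_k+\beta_k}{\gamma_k\beta_k}. \tag{1}
$$

*Coded nodes.* For $k\in\mathcal S$, the law of $(y_k,x_k)$ is given by the rate-distortion test channel at a rate equal to the channel capacity [1, Eqs. (3), (4)]:
$$
y_k=x_k+q_k,\qquad \mathbb E[q_k^2]=\frac{v_k}{1+\gamma_k}, \tag{2}
$$
in which $x_k$ and $q_k$ are independent zero-mean Gaussian variables.

Each node acts separately and sees only its own observation. Hence the joint law is
$$
p(\theta)\prod_k p(y_k\mid\theta)\,p(x_k\mid y_k). \tag{3}
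$$
As in [1], this single-letter description is taken as the model of ideal coding.

### C. Estimation Model

The fusion center forms $\sum_k f_kx_k$ with real weights satisfying $\sum_k f_k=1$. We call such weights *admissible*. The distortion is
$$
D_{\mathcal S}=\sigma_\theta^2\min_{\boldsymbol f\ \text{admissible}}M(\boldsymbol f),\qquad
M(\boldsymbol f)=\mathbb E\Big[\Big(\sum_k f_kx_k-\theta\Big)^2\Big]. \tag{4}
$$
This is the quantity in [1, Eq. (12)], where the minimizer is called the best linear unbiased estimator. The text of [1] also describes the weights as positive, but its formulas give the minimum over real weights. Section V shows that the distinction matters.

## III. Distortion of Heterogeneous Sensing Systems

In this section, we express the coded recoveries through the uncoded ones and then minimize (4). Define
$$
u_k=\begin{cases}\dfrac1{1+\gamma_k},&k\in\mathcal S,\\[2mm]0,&k\notin\mathcal S,\end{cases}
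\qquad
\lambda_k=(1-u_k)^2d_k=\begin{cases}\dfrac{(1+\gamma_k+\beta_k)\gamma_k}{(1+\gamma_k)^2\beta_k},&k\in\mathcal S,\\[2mm]d_k,&k\notin\mathcal S.\end{cases} \tag{5}
$$

### A. Coding as Scaling

**Lemma 1.** *The joint law (3) is realized by $x_k=(1-u_k)z_k$ for all $k\in\mathcal K$.*

*Proof.* For $k\notin\mathcal S$ this is the definition. For $k\in\mathcal S$, put
$$
q_k=y_k-(1-u_k)z_k=u_ky_k-(1-u_k)m_k.
$$
Since $1-u_k=\gamma_ku_k$, we have $\mathbb E[q_kz_k]=u_kv_k-(1-u_k)v_k/\gamma_k=0$. Thus the jointly Gaussian variables $q_k$ and $z_k$ are independent, and $\mathbb E[q_k^2]=\mathbb E[q_ky_k]=u_kv_k$. This is (2). The factorization (3) holds because each $x_k$ is formed from $y_k$ and its own independent noise $m_k$. ∎

### B. Minimum Distortion

**Theorem 1.** *Let*
$$
Q(s)=s^2+\sum_k\frac{(1-su_k)^2}{\lambda_k}.
$$
*For every set $\mathcal S\subseteq\mathcal K$ of coded nodes, the distortion (4) satisfies*
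$$
\frac{\sigma_\theta^2}{D_{\mathcal S}}=\min_{s\in\mathbb R}Q(s)
=\sum_k\frac1{\lambda_k}-\frac{\big(\sum_k u_k/\lambda_k\big)^2}{1+\sum_k u_k^2/\lambda_k}. \tag{6}
$$

*Proof.* By Lemma 1, we may write $x_k-\theta=-u_k\theta+(1-u_k)(z_k-\theta)$. The variables $\theta,z_1-\theta,\dots,z_K-\theta$ are independent, so for admissible $\boldsymbol f$,
$$
M(\boldsymbol f)=\Big(\sum_k u_kf_k\Big)^2+\sum_k\lambda_kf_k^2. \tag{7}
$$
For every real $s$, the Cauchy–Schwarz inequality in $\mathbb R^{K+1}$ gives
$$
1=s\sum_k u_kf_k+\sum_k(1-su_k)f_k\le\sqrt{Q(s)\,M(\boldsymbol f)}. \tag{8}
$$
Hence $Q(s)>0$ and $M(\boldsymbol f)\ge1/Q(s)$.

Now let $s$ minimize $Q$, and put $g_k=(1-su_k)/\lambda_k$. The equation $Q'(s)=0$ reads $\sum_k u_kg_k=s$. Therefore
$$
\sum_k g_k=s\sum_k u_kg_k+\sum_k(1-su_k)g_k=s^2+\sum_k\lambda_kg_k^2=Q(s).
$$
So $\boldsymbol f=\boldsymbol g/Q(s)$ is admissible, and (7) gives $M(\boldsymbol f)=1/Q(s)$. This proves the first equality in (6). The second is the minimum value of the parabola
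$$
Q(s)=\sum_k\frac1{\lambda_k}-2s\sum_k\frac{u_k}{\lambda_k}+s^2\Big(1+\sum_k\frac{u_k^2}{\lambda_k}\Big). \qquad ∎
$$

Theorem 1 contains the following cases.

1) For $\mathcal S=\mathcal K$, it is the main theorem [1, Theorem 1], with the same $u_k$ and $\lambda_k$.

2) For general $\mathcal S$, it is the hybrid formula [1, Theorem 5], since an uncoded node contributes only the term $1/d_k$.

3) For $\mathcal S=\emptyset$, it is the uncoded formula $\sigma_\theta^2/D_\emptyset=\sum_k1/d_k$ of [6].

## IV. To Code or Not to Code

In this section, we compare the schemes by expanding $Q$ at $s=1$. At that point, the scaling introduced by coding cancels.

### A. Heterogeneous Systems and Hybrid Coding

Define
$$
a_k=\frac1{\gamma_kd_k}=\frac{\beta_k}{1+\gamma_k+\beta_k}\in(0,1),\qquad
A=\sum_{k\in\mathcal S}a_k,\qquad B=\sum_{k\in\mathcal S}\frac{a_k}{\gamma_k}.
$$

**Theorem 2.** *For every $\mathcal S\subseteq\mathcal K$,*
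$$
\frac{\sigma_\theta^2}{D_{\mathcal S}}=\frac{\sigma_\theta^2}{D_\emptyset}+1-\frac{(1-A)^2}{1+B}. \tag{9}
$$
*Consequently, $D_{\mathcal S}<D_\emptyset$ if and only if $2A+B>A^2$, that is,*
$$
\sum_{k\in\mathcal S}\frac{(1+2\gamma_k)\beta_k}{(1+\gamma_k+\beta_k)\gamma_k}>\Big(\sum_{k\in\mathcal S}\frac{\beta_k}{1+\gamma_k+\beta_k}\Big)^2. \tag{10}
$$

*Proof.* For $k\in\mathcal S$, we have $1-(1+t)u_k=(1-u_k)(1-t/\gamma_k)$. Since $\lambda_k=(1-u_k)^2d_k$,
$$
\begin{aligned}
Q(1+t)&=(1+t)^2+\sum_{k\in\mathcal S}\frac{(1-t/\gamma_k)^2}{d_k}+\sum_{k\notin\mathcal S}\frac1{d_k}\\
&=\frac{\sigma_\theta^2}{D_\emptyset}+1+2(1-A)t+(1+B)t^2.
\end{aligned}
$$
Minimizing over $t$ gives (9). Hence $D_{\mathcal S}<D_\emptyset$ exactly when $(1-A)^2<1+B$, which is (10). ∎

For $\mathcal S=\mathcal K$, condition (10) is that of [1, Theorem 4].

**Corollary 1.** *If $\mathcal S$ has one or two elements, then $D_{\mathcal S}<D_\emptyset$ for all SNRs, equal or not.*

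*Proof.* Here $0<A<2$, so $A^2<2A$. ∎

**Remark 1.** By Lemma 1, the choice of $\mathcal S$ only rescales the received signals. The conditional-mean estimator therefore has the same distortion $\sigma_\theta^2/(1+\sum_k1/d_k)$ for every $\mathcal S$. In this model, the difference between the schemes comes entirely from the constraint $\sum_kf_k=1$. By (9), the constraint costs nothing exactly when $A=1$.

### B. Homogeneous Systems

**Corollary 2.** *Suppose that $\beta_k=\beta$ and $\gamma_k=\gamma$ for all $k$. Then*
$$
D_{\mathcal K}=\frac{\sigma_\theta^2}{K}\Big(\frac{\gamma}{(1+\gamma)\beta}+\frac{K+\gamma}{(1+\gamma)^2}\Big),\qquad
D_\emptyset=\frac{\sigma_\theta^2}{K}\cdot\frac{1+\gamma+\beta}{\gamma\beta}. \tag{11}
$$
*Moreover, $D_{\mathcal K}<D_\emptyset$ if and only if*
$$
\big((K-2)\gamma-1\big)\beta<(\gamma+1)(2\gamma+1). \tag{12}
$$

*Proof.* In both schemes, $u_k=u$ and $\lambda_k=\lambda$ do not depend on $k$. Then (7) equals $u^2+\lambda\sum_kf_k^2$, whose minimum is $u^2+\lambda/K$, attained at $f_k=1/K$. Inserting (5) gives (11).

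For $\mathcal S=\mathcal K$, we have $A=K\beta/(1+\gamma+\beta)$ and $B=A/\gamma$. Thus (10) says $A<2+1/\gamma$, or $K\gamma\beta<(2\gamma+1)(1+\gamma+\beta)$. This is (12). ∎

The left side of (12) is negative for $K=1$ and $K=2$. For $K\ge3$, (12) is the bound on the observation SNR in [1, Eq. (31)]. Corollary 2 thus proves [1, Theorems 2 and 3]. Setting $\gamma=\gamma_{\mathrm{total}}/K$ gives the corresponding results under a total power constraint [1, Propositions 3 and 4].

## V. Numerical Results

We evaluate two examples exactly, with $\sigma_\theta^2=1$.

*A homogeneous system.* For $\gamma=5$ and $\beta=7$, (11) gives
$$
D_{\mathcal K}=\frac1{36}+\frac{65}{252K},\qquad D_\emptyset=\frac{13}{35K}.
$$
Coding is better exactly when $K<143/35\approx4.0857$, which agrees with the crossover reported in [1].

*A heterogeneous system.* Take three coded nodes with $(\gamma_k,\beta_k)=(9,90)$, $(9,90)$, and $(1/3,4)$. Then
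$$
\boldsymbol u=\Big(\frac1{10},\frac1{10},\frac34\Big),\qquad \boldsymbol\lambda=\Big(\frac1{10},\frac1{10},\frac14\Big).
$$
The minimizer of $Q$ is $s=100/69$, so
$$
D_{\mathcal K}=\frac{69}{1156},\qquad \boldsymbol f=\frac{(590,\,590,\,-24)}{1156}.
$$
Since (7) is strictly convex, this is the only optimal vector, and its third weight is negative. Hence (6), and equally [1, Theorem 1], can fail if the weights are required to be nonnegative. The Appendix gives the formula for that case.

## VI. Conclusion

In the test-channel model with real weights summing to one, coding multiplies the uncoded reception of node $k$ by $\gamma_k/(1+\gamma_k)$. The estimation error is then a sum of $K+1$ independent terms, and the inverse distortion is the minimum of one scalar quadratic. Its expansion at $0$ gives the distortion formulas of [1], and its expansion at $1$ decides between coding and forwarding.

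## Appendix: Nonnegative Weights

The proof of Theorem 1 also covers nonnegative weights. Let $r_+=\max(r,0)$, and let $D_{\mathcal S}^+$ be the distortion (4) with the added constraint $f_k\ge0$. We claim that
$$
\frac{\sigma_\theta^2}{D_{\mathcal S}^+}=\min_{s\in\mathbb R}Q_+(s),\qquad Q_+(s)=s^2+\sum_k\frac{(1-su_k)_+^2}{\lambda_k}.
$$

For $f_k\ge0$, replacing $1-su_k$ by $(1-su_k)_+$ cannot decrease the sum in (8). Hence $Q_+(s)M(\boldsymbol f)\ge1$ for every $s$.

The function $Q_+$ is differentiable and tends to infinity with $|s|$, so it has a minimizer $s$. Put $g_k=(1-su_k)_+/\lambda_k$. Then $Q_+'(s)=0$ reads $\sum_ku_kg_k=s$, and $(1-su_k)g_k=\lambda_kg_k^2$ still holds. As in Theorem 1, it follows that $\sum_kg_k=Q_+(s)$ and that the nonnegative vector $\boldsymbol g/Q_+(s)$ attains the bound. ∎

These weights have the threshold form found in [8], [9]. In the three-node example, the minimizer is $s=5/3$ and $D_{\mathcal K}^+=3/50>69/1156$.

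## References

[1] Y. Dong, "Distributed sensing with orthogonal multiple access: To code or not to code?" arXiv:2001.09594, 2020.

[2] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, no. 4, 1965.

[3] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

[4] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, no. 11, 2008.

[5] J.-J. Xiao and Z.-Q. Luo, "Multiterminal source-channel communication over an orthogonal multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[6] S. Cui, J.-J. Xiao, A. J. Goldsmith, Z.-Q. Luo, and H. V. Poor, "Estimation diversity and energy efficiency in distributed sensing," *IEEE Trans. Signal Process.*, vol. 55, no. 9, 2007.

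[7] A. Kipnis, S. Rini, and A. J. Goldsmith, "Multiterminal compress-and-estimate source coding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016. See also arXiv:1602.02201.

[8] R. Clarke, H. de Silva, and S. Thorley, "Minimum-variance portfolio composition," *J. Portfolio Manage.*, vol. 37, no. 2, 2011.

[9] A. Kercheval and O. Sowunmi, "The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics," arXiv:2604.09986, 2026.
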